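# Identification with Alternative Data: Minimax Rates and a Harmonic Threshold

Claude

*Autonomous unpublished manuscript*

A hidden state in $\mathbb R^n$ follows a stable linear system. It is seen daily through a noisy proxy in $\mathbb R^m$, and occasionally through reports of its exact total. Fleder and Shah proposed estimators for the four parameters of this model, assuming periodic reports, diagonal noise covariances and a left-invertible observation matrix. They stated an error bound for one of the four.

We replace left-invertibility by observability, allow any reporting schedule, and bound the error of all four parameters. For $k$ reports covering $L_1,\dots,L_k$ days, put $T=\sum_i L_i$ and $H=\sum_i 1/L_i$. Over well-conditioned systems with diagonal proxy noise, and above a minimal sample size, the minimax squared Frobenius risk is of order
$$\frac{n^2}{k}+\frac{mn}{T}+\frac{n(n-m)_+}{H}.$$
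Explicit estimators attain this rate. When the observation matrix has no left inverse, consistent identification is possible if and only if $\sum_i1/L_i=\infty$. We also show that the earlier estimator of the transition matrix is inconsistent.

**Keywords:** Alternative Data; Linear Systems; System Identification; Mixed-Frequency Data; Minimax Rates

## 1 INTRODUCTION

Card transactions give a daily but distorted view of a company's sales. Financial reports are exact, but disclose only totals over long periods. Fleder and Shah [6] modeled the two sources with one linear dynamical system. They observed that the reports fix the coordinates of the hidden state, which the proxy alone leaves undetermined.

Their main result (Theorems 3.1–3.4 of [6]) asserts consistent estimation of the transition matrix $A$, the observation matrix $C$ and the noise covariances $Q,R$. It requires a left inverse of $C$, so there must be at least as many proxies as hidden quantities. This excludes, for example, a single transaction series that pools several separately reported business segments. We ask whether such systems can be learned, and what the best possible accuracy is with few or many proxies.

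**Contributions.** First, we give explicit estimators for every stable observable system, with general noise covariances and an arbitrary schedule (Theorems 3.1 and 3.2). These estimators are needed even in the original setting, because the estimator of $A$ in [6] converges to the wrong limit (Section 4.1).

Second, and mainly, we determine the minimax risk up to constants (Theorem 3.4). It involves three sample sizes: the number of days $T$, the number of reports $k$, and the harmonic sum $H$ of the gaps. In the setting of [6], our estimator of $C$ has smaller risk than theirs by a factor of order $\min(m/n,\,T/k)$.

Third, we find exactly which infinite schedules permit identification (Theorem 3.5). If $C$ is left-invertible, all of them do. Otherwise the harmonic sum must diverge, and this obstruction is present at every observable system.

**Related System Identification Work.** Tsiamis and Pappas [13] give finite-sample bounds for identification from outputs alone, up to a change of basis. Zhang, Zhang, Liu and Li [18] treat $C=I$, assuming that $A$ is invertible or that an estimate of $R$ is supplied. Our estimator for left-invertible $C$ uses the classical bias compensation that they analyze. Ruwanpathirana, Tyagi and Wang [12] treat state coordinates that are missing at random. These models have no aggregate observations.

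We borrow two ideas from realization theory: recovering dynamics by shift invariance [8], and the non-uniqueness of the state covariance that realizes a given output spectrum [10]. Projecting many outputs onto an estimated column space appears in [17], and correcting the diagonal before principal component analysis appears in [16]. In our setting the reports supply that correction, so no incoherence assumption is needed.

**Related Mixed-Frequency Work.** The closest results without left-invertibility concern autoregressions in which some coordinates are observed exactly at every step and the rest at a fixed slower rate. Chen and Zadrozny [4] estimate these from covariances between fast and slow variables, as our pilot estimator also does. Anderson et al. [1] prove identifiability for generic parameters, including for aggregated variables, and give a continuous reconstruction map. Gersing, Sögner and Deistler [7] extend generic identifiability to unit roots. Koelbl et al. [9] study estimators and discuss the information lost through mixed sampling. Mlikota [11] notes that identification from slow data weakens as the frequency mismatch grows. We know of no earlier minimax rate in terms of the schedule, and no earlier characterization of the schedules that allow consistency.

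**Outline.** Section 2 sets up the problem. Section 3 defines the estimators and states the theorems. Section 4 works through examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 MODEL AND PROBLEM STATEMENT

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$-th largest singular value, taken to be zero beyond the rank. A prime denotes transposition, and $M^\dagger=(M'M)^{-1}M'$. The norm of a tuple of matrices is that of the block diagonal matrix they form.

### 2.1 Model

*Alternative Data Input:* The state $x_t\in\mathbb R^n$ and the proxy $y_t\in\mathbb R^m$ satisfy
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$
The noises $w_t\sim N(0,Q)$ and $v_t\sim N(0,R)$ are all independent, with $Q,R\succ0$. The matrix $A$ is stable, meaning that its spectral radius is below one. The process is stationary, with state covariance $\Sigma=A\Sigma A'+Q$.

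*Reports Input:* A schedule is any known sequence of integers $0=t_0<t_1<\cdots$. Period $i$ is $\mathcal I_i=\{t_{i-1}+1,\dots,t_i\}$ and has length $L_i$. Its report is $S_i=\sum_{t\in\mathcal I_i}x_t$. After $k$ reports, put
$$T=\sum_{i=1}^kL_i,\qquad H=\sum_{i=1}^k\frac1{L_i},\qquad\text{so that}\quad \frac{k^2}{T}\le H\le k\le T. \tag{2}$$

### 2.2 System Identification

Let $\Theta=(A,C,Q,R)$. Fix an integer $\nu\ge1$, and let $O$ be the vertical stack of $C,CA,\dots,CA^{\nu-1}$. The system is *observable* if $O$ has rank $n$ when $\nu=n$. For $\kappa\ge2$, let $\mathcal P=\mathcal P(\kappa,\nu)$ be the set of stable systems with
$$Q\succeq\kappa^{-1}I,\quad \Sigma\preceq\kappa I,\quad \kappa^{-1}I\preceq R\preceq\kappa I,\quad \|C\|\le\kappa,\quad \sigma_n(O)\ge\kappa^{-1}. \tag{3}$$
Every stable observable system lies in $\mathcal P(\kappa,n)$ for some $\kappa$. Left-invertibility of $C$ is the case $\nu=1$. Let $\mathcal P^\circ\subset\mathcal P$ consist of the systems with $R$ diagonal and $\sigma_{\min(m,n)}(C)\ge\kappa^{-1}$.

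**Goal:** Estimate $\Theta$ from $S_1,\dots,S_k$ and $y_1,\dots,y_{T+\nu}$.

Throughout, $c$ denotes a sufficiently large constant that depends only on $\kappa$ and $\nu$. It does not otherwise depend on the dimensions, and it never depends on the schedule.

## 3 MAIN RESULTS

### 3.1 System Identification

Table 1 compares the guarantees. The estimators come first and the theorems after them.

| | Fleder and Shah [6] | This paper |
|---|---|---|
| Proxy | $C$ left-invertible | $(A,C)$ observable |
| Schedule | periodic | arbitrary, with an exact threshold |
| Noise covariances | diagonal | general (diagonal $R$ in Theorems 3.3, 3.4) |
| Stated error bounds | $C$ | $A,C,Q,R$ |
| Lower bounds | none | matching |

*Table 1. Assumptions and guarantees.*

#### 3.1.1 Definitions

Put $\tilde S_i=L_i^{-1/2}S_i$ and $\tilde Y_i=L_i^{-1/2}\sum_{t\in\mathcal I_i}y_t$. For $0\le j\le\nu$, define
$$\hat V=\frac1k\sum_{i=1}^k\tilde S_i\tilde S_i',\qquad \hat\Gamma_j=\frac1T\sum_{t=1}^Ty_{t+j}y_t',\qquad \hat G_j=\frac1H\sum_{i=1}^k\frac{y_{t_i+j}S_i'}{L_i}. \tag{4}$$
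The schedule determines two polynomials,
$$\mu(z)=\frac1H\sum_{i=1}^k\frac{1+z+\dots+z^{L_i-1}}{L_i},\qquad \phi(z)=\frac12+\frac1k\sum_{i=1}^k\sum_{j=1}^{L_i-1}\Big(1-\frac j{L_i}\Big)z^j. \tag{5}$$

Given $m\times n$ blocks $M_0,\dots,M_\nu$, write $M$ for their vertical stack. Let $M_-$ and $M_+$ be its first and last $\nu$ blocks, and set $\operatorname{sh}(M)=M_-^\dagger M_+$.

Given $n\times n$ matrices $M$ and $Y$, let $X$ solve the linear equation $X\phi(M)+\phi(M)'X=Y$, and set
$$\Psi(M,Y)=\big(\bar A,\;X-\bar AX\bar A'\big),\qquad\text{where }\bar A=XMX^{-1}. \tag{6}$$

To see the purpose of these maps, let $B=\Sigma^{-1}A\Sigma$ and $K_j=CA^j\Sigma$. We show in A.1.1 that
$$\mathbb E\hat\Gamma_j=K_jC'+1_{\{j=0\}}R,\qquad \mathbb E\hat G=K\mu(B),\qquad V:=\mathbb E\hat V=\Sigma\phi(B)+\phi(B)'\Sigma. \tag{7}$$
From these identities we will obtain $\operatorname{sh}(\mathbb E\hat G)=\operatorname{sh}(K)=B$ and $\Psi(B,V)=(A,Q)$.

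#### 3.1.2 Estimator Definitions

An estimator returns zero if one of its inverses does not exist.

*Regression.* As in [6], but keeping the off-diagonal residual covariances, let
$$\hat C=\Big(\frac1k\sum_i\tilde Y_i\tilde S_i'\Big)\hat V^{-1},\qquad \hat R=\frac1{k-n}\sum_i(\tilde Y_i-\hat C\tilde S_i)(\tilde Y_i-\hat C\tilde S_i)'. \tag{8}$$

*Direct estimator.* This is for left-invertible $C$. From inputs $(\bar C,\bar R)$, which are $(\hat C,\hat R)$ unless stated otherwise, compute
$$\hat\Sigma=\bar C^\dagger(\hat\Gamma_0-\bar R)(\bar C^\dagger)',\qquad \hat A=\bar C^\dagger\hat\Gamma_1(\bar C^\dagger)'\hat\Sigma^{-1},\qquad \hat Q=\hat\Sigma-\hat A\hat\Sigma\hat A'. \tag{9}$$

*Pilot estimator.* Put $\hat B=\operatorname{sh}(\hat G)$ and return $(\hat A,\hat Q)=\Psi(\hat B,\hat V)$.

*Refined estimator.* Let $\hat\Lambda$ be the stack of the matrices $\hat\Gamma_j-1_{\{j=0\}}\hat R$. Put
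$$\hat K=\big(H\,\hat G\mu(\hat B)^{-1}+k\,\hat\Lambda\hat C\big)\big(HI+k\,\hat C'\hat C\big)^{-1}, \tag{10}$$
and return $(\hat A,\hat Q)=\Psi(\operatorname{sh}(\hat K),\hat V)$. Formula (10) combines a rough estimate of $K$ with a more accurate estimate of $KC'$, each weighted by its sample size.

*Projected estimator.* This is for $m\ge n$, diagonal $R$ and $T>k$. Put
$$\hat\Gamma_\perp=\frac1{T-k}\Big(\sum_{t=1}^Ty_ty_t'-\sum_{i=1}^k\tilde Y_i\tilde Y_i'\Big). \tag{11}$$
Let $\hat P$ be the orthogonal projector onto $n$ leading eigenvectors of $\hat\Gamma_\perp-\operatorname{diag}\hat R$. Estimate $C$ by $\check C=\hat P\hat C$. Estimate $A$ and $Q$ by (9) with inputs $(\check C,\operatorname{diag}\hat R)$. Finally, estimate $R$ by $\operatorname{diag}(\hat\Gamma_0-\check C\hat\Sigma\check C')$.

For bounds in expectation we *clip* each output by truncating its singular values at $\kappa$. No other step uses $\kappa$.

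#### 3.1.3 Formal Results

In the first two theorems, $\Theta\in\mathcal P$, $u\ge1$ and $q=m+n+u$. The first is a routine regression bound.

**THEOREM 3.1 ($\hat C,\hat R$).** *If $k\ge cq$, then $\|\hat C-C\|^2+\|\hat R-R\|^2\le cq/k$ with probability at least $1-e^{-u}$.*

**THEOREM 3.2 ($\hat A,\hat Q$).** *Each of the following holds with probability at least $1-e^{-u}$.*

*(a) If $\sigma_n(C)\ge1/\kappa$ and $k\ge cq$, the direct estimator satisfies $\|\hat A-A\|^2+\|\hat Q-Q\|^2\le cq/k$.*

*(b) If $H\ge cq$, the pilot estimator satisfies $\|\hat A-A\|^2+\|\hat Q-Q\|^2\le cq/H$, and the refined estimator satisfies*
$$\|\hat A-A\|_F^2+\|\hat Q-Q\|_F^2\le cq\sum_{j=1}^n\frac1{H+k\,\sigma_j(C)^2}. \tag{12}$$

A state direction that the proxy sees well therefore costs $q/k$, and a direction it does not see costs $q/H$. The refined estimator does not need to know the rank of $C$.

**THEOREM 3.3 (MANY PROXIES).** *Let $\Theta\in\mathcal P^\circ$ and $m\ge n$. If $k\ge c(n+\log m)$ and $T\ge\max(2k,cm)$, the clipped projected estimator satisfies*
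$$\mathbb E\|\hat\Theta-\Theta\|_F^2\le c\Big(\frac{n^2}k+\frac{mn}T\Big).$$

### 3.2 Optimality

**THEOREM 3.4 (MINIMAX RISK).** *Let $\kappa\ge2^\nu$ and $n\le\nu m$. Consider any schedule with $k\ge c(n+\log m)$, $T\ge cm$ and, if $m<n$, $H\ge cn$. Then*
$$\frac{\mathcal R}{c}\le\inf_{\hat\Theta}\sup_{\Theta\in\mathcal P^\circ}\mathbb E\|\hat\Theta-\Theta\|_F^2\le c\,\mathcal R,\qquad \mathcal R:=\frac{n^2}k+\frac{mn}T+\frac{n(n-m)_+}H. \tag{13}$$
*The estimators of Section 3.1.2 attain the upper bound. For $m\ge n$, the lower bound persists when $Q$ is known to be diagonal. The last term of $\mathcal R$, divided by $c$, is a lower bound for estimating $A$ alone, even when $C$ and $R$ are known.*

The condition $n\le\nu m$ is necessary for $\mathcal P$ to be nonempty.

**THEOREM 3.5 (HARMONIC THRESHOLD).** *Fix an infinite schedule and put $H_\infty=\sum_{i\ge1}1/L_i$. Let $\Theta$ be any stable observable system, take $\nu=n$, and let $k\to\infty$.*

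*(a) Almost surely $(\hat C,\hat R)\to(C,R)$. If $C$ is left-invertible, the direct estimator converges almost surely to $(A,Q)$.*

*(b) If $H_\infty=\infty$, the pilot estimator converges almost surely to $(A,Q)$.*

*(c) Suppose $C$ is not left-invertible. Then $\Theta$ lies on a curve $(\Theta_\xi)_{|\xi|\le\eta}$ of distinct stable observable systems, all with the same $C$ and $R$, such that for every $k$*
$$\inf_{\hat\Theta}\sup_{|\xi|\le\eta}\mathbb E_{\Theta_\xi}\|\hat\Theta-\Theta_\xi\|_F^2\ge b_\Theta\min(1,1/H).$$
*The curve and the constant $b_\Theta>0$ depend only on $\Theta$. If $H_\infty<\infty$, the laws of the entire record $((y_t)_{t\ge1},(S_i)_{i\ge1})$ along the curve are mutually absolutely continuous, so no estimator is consistent at two of its points.*

In particular, for $n\ge2$, an estimator that is consistent at all stable observable systems exists if and only if $H_\infty=\infty$.

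Parts (a) and (b) also hold for any initial state $x_0$ independent of the noise. In that case $x_1$ has a density, so the law of the record is absolutely continuous with respect to the stationary one. By conditioning, they cover random schedules independent of the system as well. This includes the Bernoulli schedules used for filtering in [6], for which $H_\infty=\infty$ almost surely at any positive reporting rate.

## 4 EXAMPLES

### 4.1 The Earlier Estimator of $A$

*Setting:* Take $m=n=1$, $C\neq0$ and a constant gap $L\ge2$. Equation (13) of [6] regresses $\hat C^{-1}y_{t_{i-1}+1}-S_i$ on $\hat C^{-1}y_{t_i}-S_i$.

*Findings:* Since $\hat C\to C$, the ergodic theorem shows that the slope converges almost surely to the population slope with $C$ in place of $\hat C$. In the first period, the regressor is $v_L/C-(x_1+\dots+x_{L-1})$ and the response is $v_1/C-(x_2+\dots+x_L)$. These have equal variance. Their difference has variance $2R/C^2+2\Sigma(1-A^{L-1})$. The limit is therefore
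$$1-\frac{R/C^2+\Sigma(1-A^{L-1})}{R/C^2+\operatorname{Var}(x_1+\dots+x_{L-1})}.$$
For $L=2$ this is $A\Sigma/(\Sigma+R/C^2)$, which differs from $A$ whenever $A\ne0$. As $L\to\infty$ it tends to $1$ for every stable $A$.

*Implications:* Theorem 3.3 of [6] fails as stated, because the regressor is correlated with the regression error. The proof given there for $Q$ relies on that theorem. The direct estimator restores consistency for both parameters.

### 4.2 The Earlier Estimator of $C$

*Setting:* Take $\Theta\in\mathcal P^\circ$ with $m\ge n$, under the conditions of Theorem 3.4.

*Findings:* By Lemma A.4 and Jensen's inequality,
$$\mathbb E\|\hat C-C\|_F^2=\operatorname{tr}(R)\,\mathbb E\operatorname{tr}(k\hat V)^{-1}\ge \operatorname{tr}(R)\operatorname{tr}(kV)^{-1}\ge\frac{mn}{ck}.$$
(The argument for bound (15) of [6] controls one row of $C$. Summing over the rows adds a factor $m$.)

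*Implications:* The optimal total risk $n^2/k+mn/T$ is smaller by a factor of order $\min(m/n,T/k)$.

### 4.3 A Rotation Seen Through One Coordinate

*Setting:* Let $C=(1,0)$, $Q=I$, $R=1$ and $A_\pm=\pm\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Both systems are observable.

*Findings:* Conjugation by $\operatorname{diag}(1,-1)$ exchanges the two systems, so they give the proxy the same law. Both have $(I-A)^{-1}Q(I-A')^{-1}=\frac45I$. By Lemma A.5, their Kullback–Leibler divergence is at most a constant times $H$.

*Implications:* The threshold appears even with diagonal noise. With a constant gap $L$ we have $H=k/L$, so learning the direction of rotation requires order $L$ reports, or $L^2$ days.

Equal gaps in fact minimize $H$ for given $k$ and $T$, by (2). If each report also discloses its last day separately, the number of reports doubles and $H$ rises from $k/L$ to at least $k$. The last term in (13) is then dominated by the first.

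## 5 CONCLUSION

Observability suffices to identify the model of Fleder and Shah whenever the reciprocal gaps have an infinite sum. Without a left inverse of $C$, that condition on the schedule is also necessary. The minimax risk is given by (13).

We have kept stability and Gaussian noise, and we have not optimized the dependence on $\kappa$ and $\nu$. The sharp dimension factor in the third term of (13) is proved for general $Q$; we do not determine it when $Q$ is known to be diagonal. Unobservable systems are not treated here.

## A APPENDIX

Section A.1 proves the upper bounds and the convergence statements. Section A.2 proves the lower bounds. Each ends with its lemmas, whose proofs do not use the theorems.

The constant $c$ may change from line to line, and $c_0$ denotes absolute constants. "Small" and "near" refer to operator-norm thresholds that depend only on $\kappa,\nu$. Put $z_t=(x_t',y_t')'$ and $\gamma=(1-\kappa^{-2})^{1/2}$.

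Call a matrix-valued map *regular* if its values have operator norm at most $c$ and it is $c$-Lipschitz both for the operator norm and for the Frobenius norm. Since $\|XYZ\|_F\le\|X\|\|Y\|_F\|Z\|$, regularity is preserved by sums, products, transposes, submatrices and composition. It is also preserved by two further operations.

- Inversion, when the inverses have norm at most $c$, because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. This covers $X^\dagger$ when $X'X\succeq I/c$.
- Square roots of matrices $\succeq I/c$, because $X^{1/2}-Y^{1/2}=\int_0^\infty e^{-sX^{1/2}}(X-Y)e^{-sY^{1/2}}\,ds$.

We use three published inequalities.

**(F1)** [15, Theorem 6.2.1] For a standard Gaussian vector $g$ and a square matrix $F$, with probability at least $1-2e^{-u}$,
$$|g'Fg-\operatorname{tr}F|\le c_0(\|F\|_F\sqrt u+\|F\|u).$$

**(F2)** [15, Theorem 4.4.5] Let $Z$ be an $a\times b$ matrix of independent entries, each a standard Gaussian, a uniform sign or zero. Then $\|Z\|\le c_0\sqrt{a+b+u}$ with probability at least $1-2e^{-u}$.

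**(F3)** [3, Theorem 10.2] Let $a_l\ge0$, and suppose $\mathbb E(\sum_{i<l\le j}\zeta_l)^4\le(\sum_{i<l\le j}a_l)^2$ for all $0\le i<j\le k$. Then for $\lambda>0$,
$$\mathbb P\Big(\max_{j\le k}\Big|\sum_{l\le j}\zeta_l\Big|\ge\lambda\Big)\le c_0\lambda^{-4}\Big(\sum_{l\le k}a_l\Big)^2.$$

### A.1 System Identification Proofs

#### A.1.1 Moments

For $j\ge0$ we have $\mathbb Ex_{t+j}x_t'=A^j\Sigma=\Sigma B^j$, and $v$ is independent of $x$. Hence
$$\mathbb Ey_{t+j}y_t'=K_jC'+1_{\{j=0\}}R,\qquad \mathbb Ey_{t_i+j}S_i'=K_j(I+B+\dots+B^{L_i-1}),$$
$$\mathbb E\tilde S_i\tilde S_i'=\Sigma+\sum_{j=1}^{L_i-1}\Big(1-\frac j{L_i}\Big)\big(\Sigma B^j+(B^j)'\Sigma\big).$$
Averaging gives (7).

Let $J$ be the $k\times T$ matrix whose row $J_i$ is $L_i^{-1/2}$ times the indicator of $\mathcal I_i$. Its rows are orthonormal. Put $\tilde Z_i=(\tilde S_i',\tilde Y_i')'$ and $\hat M=k^{-1}\sum_i\tilde Z_i\tilde Z_i'$.

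Each of our statistics is a submatrix of $\sum_{s,t}W_{st}z_sz_t'$ for a deterministic matrix $W$. In the table below, $e_t$ are coordinate vectors, and matrices are padded with zeros as needed.

| Statistic | $W$ | $N$ |
|---|---|---|
| $\hat\Gamma_j$ | $T^{-1}\sum_{t\le T}e_{t+j}e_t'$ | $T$ |
| $\hat M$ | $J'J/k$ | $k$ |
| $\hat G_j$ | $H^{-1}\sum_iL_i^{-1/2}e_{t_i+j}J_i$ | $H$ |
| $\hat\Gamma_\perp$ | $(I_T-J'J)/(T-k)$ | $T-k$ |

In every row, $\|W\|_F^2=1/N$ and $\|W\|\le1/N$. For the third row this holds because the nonzero singular values of $W$ are $L_i^{-1/2}/H$.

By Lemma A.2, when $N\ge q$ the statistic is within $c\sqrt{q/N}$ of its mean with probability at least $1-e^{-u}$. A union bound over $O(\nu)$ statistics changes only $c$.

#### A.1.2 Proof of Theorem 3.1

We have
$$\mathbb E\hat M=\begin{pmatrix}V&VC'\\CV&CVC'+R\end{pmatrix},$$
and $I/c\preceq V\preceq cI$ by Lemma A.1(ii). Near this mean, the map
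$$M\mapsto(M_{21}M_{11}^{-1},\;M_{22}-M_{21}M_{11}^{-1}M_{12})$$
is regular. It sends $\mathbb E\hat M$ to $(C,R)$ and $\hat M$ to $(\hat C,(1-n/k)\hat R)$. The theorem follows from $\|\hat M-\mathbb E\hat M\|\le c\sqrt{q/k}$ and $n/k\le\sqrt{q/k}$. ∎

#### A.1.3 Proof of Theorem 3.2

**(a)** By (7), the map (9) sends $(C,R,\mathbb E\hat\Gamma_0,\mathbb E\hat\Gamma_1)$ to $(A,Q)$. It is regular near this point, since $\sigma_n(C)\ge1/\kappa$ and $\Sigma\succeq I/\kappa$. Its four inputs have error at most $c\sqrt{q/k}$.

**(b)** Since $H\le k\le T$, with the required probability we have
$$\|\hat G-\mathbb E\hat G\|\le c\sqrt{q/H},\qquad \|\hat V-V\|+\|\hat C-C\|+\|\hat\Lambda-KC'\|\le c\sqrt{q/k}. \tag{14}$$
All these errors are small. The rest of the proof is deterministic.

*The pilot.* We have $K_-=O\Sigma$ and $K_+=OA\Sigma=K_-B$. Thus $\sigma_n(K_-)\ge\kappa^{-2}$, and Lemma A.3 gives $\sigma_n(K_-\mu(B))\ge1/c$. Because $B$ commutes with $\mu(B)$,
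$$\operatorname{sh}(K)=\operatorname{sh}(K\mu(B))=B,$$
and $\operatorname{sh}$ is regular near both points. Hence $\|\hat B-B\|\le c\sqrt{q/H}$. By Lemma A.3, $\Psi$ is regular near $(B,V)$ and $\Psi(B,V)=(A,Q)$. This proves the bound for the pilot.

*The refinement.* Put $K^0=\hat G\mu(\hat B)^{-1}$. Lemma A.3 and (14) give
$$\sqrt H\,\|K^0-K\|+\sqrt k\,\|\hat\Lambda-K\hat C'\|\le c\sqrt q.$$
Let $D=HI+kC'C$ and $\hat D=HI+k\hat C'\hat C$. Subtracting $K$ from (10) gives
$$\hat K-K=\Big[\sqrt H(K^0-K)\quad \sqrt k(\hat\Lambda-K\hat C')\Big]Z,\qquad Z=\begin{bmatrix}\sqrt H\,I\\ \sqrt k\,\hat C\end{bmatrix}\hat D^{-1}.$$
Since $Z'Z=\hat D^{-1}$,
$$\|\hat K-K\|^2\le cq/H,\qquad \|\hat K-K\|_F^2\le cq\operatorname{tr}\hat D^{-1}.$$
By (14) and the assumption on $H$, we have $k\|\hat C-C\|^2\le H/2$. Therefore
$$\hat D\succeq HI+\tfrac k2C'C-k\|\hat C-C\|^2I\succeq\tfrac12D.$$
Also $D\preceq k(1+\kappa^2)I$, so $\|\hat V-V\|_F^2\le cnq/k\le cq\operatorname{tr}D^{-1}$.

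Thus $(\hat K,\hat V)$ is near $(K,V)$, at squared Frobenius distance at most $cq\operatorname{tr}D^{-1}$. Regularity of $\operatorname{sh}$ and $\Psi$ gives (12). ∎

#### A.1.4 Proof of Theorem 3.3

Clipping is Frobenius projection onto a convex set. That set contains the truth, by (3) and Lemma A.1(i). So clipping does not increase the loss, and it bounds the loss by $c(m+n)$.

Let $P$ be the projector onto the range of $C$. Put
$$E_j=\hat\Gamma_j-\mathbb E\hat\Gamma_j\quad(j=0,1,\perp),\qquad E_R=\operatorname{diag}\hat R-R,\qquad E_C=\hat P(\hat C-C).$$
Fix a small $\epsilon>0$. Let $\mathcal E$ be the event that these five matrices and $\hat V-V$ all have norm at most $\epsilon$.

*Step 1: the stochastic errors.* Lemma A.2 controls $E_0,E_1,E_\perp$ because $T-k\ge T/2\ge cm/2$. Its $n$-dimensional version controls $\hat V-V$. By Lemma A.4, each diagonal entry of $E_R$ has the law of $R_{aa}(\chi^2_{k-n}/(k-n)-1)$, to which (F1) applies.

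Lemma A.4 also shows that $\hat P$ is independent of $\hat C$ given $x$. Write $\hat P=\hat U\hat U'$, where $\hat U$ has $n$ orthonormal columns. Given $x$ and $\hat P$, the matrix $\hat U'(\hat C-C)$ has the law of
$$(\hat U'R\hat U)^{1/2}Z(k\hat V)^{-1/2},$$
where $Z$ is an $n\times n$ standard Gaussian matrix. When $\|\hat V-V\|\le\epsilon$, its norm is at most $c\|Z\|/\sqrt k$, and (F2) applies.

Together these bounds give $\mathbb P(\mathcal E^c)\le cme^{-k/c}$. The complement of $\mathcal E$ therefore contributes at most $cm^2e^{-k/c}$ to the risk. By the assumption on $k$, this is at most $c/k$.

Define
$$\delta=\|E_C\|_F+\|E_RP\|_F+\sqrt n\,(\|E_0\|+\|E_1\|+\|E_\perp\|).$$
We have $\mathbb E\|E_j\|^2\le cm/T$ for $j=0,1,\perp$, and $\mathbb E[\|E_C\|_F^21_{\mathcal E}]\le cn^2/k$. Since $E_R$ is diagonal,
$$\mathbb E\|E_RP\|_F^2=\sum_aP_{aa}\frac{2R_{aa}^2}{k-n}\le\frac{cn}k.$$
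Consequently
$$\mathbb E[\delta^21_{\mathcal E}]\le c\Big(\frac{n^2}k+\frac{mn}T\Big). \tag{15}$$
From now on we work on $\mathcal E$.

*Step 2: the column space.* This is the Davis–Kahan argument [5]. We have $\mathbb E\hat\Gamma_\perp=F+R$ with $F=C\Sigma_\perp C'$. Here $\Sigma_\perp$ is an average of covariances of unit-norm linear combinations of the $x_t$. By Lemma A.1(ii), $F$ has rank $n$, and its nonzero eigenvalues are at least some $\lambda\ge1/c$.

The projector $\hat P$ is computed from $\hat F=F+E$, where $E=E_\perp-E_R$. Weyl's inequality gives $\|\hat F(I-\hat P)\|\le2\epsilon$. Moreover
$$(I-\hat P)PF=\hat F(I-\hat P)\cdot(I-\hat P)P-(I-\hat P)EP.$$
Hence $(\lambda-2\epsilon)\|(I-\hat P)P\|\le\|EP\|$, and the same holds in Frobenius norm. Since $\check C-C=E_C-(I-\hat P)PC$,
$$\|\check C-C\|\le c\epsilon,\qquad\|\check C-C\|_F\le c\delta. \tag{16}$$
In particular, $\sigma_n(\check C)\ge1/(2\kappa)$.

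*Step 3: the other parameters.* Put $X=\check C^\dagger C=I-\check C^\dagger(\check C-C)$. Then
$$\hat\Sigma=X\Sigma X'+\check C^\dagger E_0(\check C^\dagger)'-\check C^\dagger E_R\check C(\check C'\check C)^{-1},$$
$$\check C^\dagger\hat\Gamma_1(\check C^\dagger)'=XA\Sigma X'+\check C^\dagger E_1(\check C^\dagger)'.$$
The terms containing $E_0$ and $E_1$ are $n\times n$, so their Frobenius norms are at most $c\sqrt n\|E_j\|$. Also
$$\|E_R\check C\|_F\le\kappa\|E_RP\|_F+\epsilon\|\check C-C\|_F.$$
By (16), the two displayed estimates differ from $\Sigma$ and $A\Sigma$ by at most $c\epsilon$ in operator norm and $c\delta$ in Frobenius norm. Regularity then gives
$$\|\hat A-A\|_F+\|\hat Q-Q\|_F+\|\check C\hat\Sigma\check C'-C\Sigma C'\|_F\le c\delta.$$
The final estimate of $R$ has error at most $\|\operatorname{diag}E_0\|_F+c\delta$. Lemma A.2, applied to each entry, gives $\mathbb E\|\operatorname{diag}E_0\|_F^2\le cm/T$. Now apply (15). ∎

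#### A.1.5 Proof of the Upper Bound in Theorem 3.4

All estimators here are clipped.

If $m<n$, use $\hat C$, $\hat R$ and the refined estimator. The sum in (12) is at most $\kappa^2m/k+(n-m)/H$. By Theorems 3.1 and 3.2, for $1\le u\le H/c$ the loss is at most
$$c(n+u)\Big(\frac nk+\frac{n-m}H\Big)$$
with probability at least $1-2e^{-u}$. The loss never exceeds $cn$. Integrating the tail bounds the risk by $c\mathcal R+cne^{-H/c}$, and the last term is at most $cn/H\le c\mathcal R$.

If $m\ge n$ and $T\ge2k$, apply Theorem 3.3.

If $m\ge n$ and $T<2k$, then $k\ge cm/2$. Use $\hat C$, $\operatorname{diag}\hat R$ and the direct estimator. The errors in $A,C,Q$ have rank at most $n$. Integrating Theorems 3.1 and 3.2(a) in the same way bounds their risk by $cmn/k$. Lemma A.4 bounds the risk for $R$ by $cm/k$. Finally, $mn/k\le2mn/T$. ∎

#### A.1.6 Proof of Theorem 3.5(a) and (b)

Choose $\kappa$ with $\Theta\in\mathcal P$. If $C$ is left-invertible, also arrange that $\sigma_n(C)\ge1/\kappa$.

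Each centered entry of $\hat\Gamma_j$, $\hat M$ or $\hat G_j$ has the form $N_k^{-1}\sum_{l\le k}\zeta_l$, where $\zeta_l$ is the centered contribution of period $l$. Here $N_k=\sum_{l\le k}a_l$, with $a_l=L_l$, $1$ or $1/L_l$ respectively. The weight matrix of a sum of consecutive $\zeta_l$ has squared Frobenius norm equal to the sum of the corresponding $a_l$. Lemma A.2 and (F3) therefore give, for $\epsilon>0$ and integers $p\ge0$,
$$\mathbb P\Big(\max_{k:\,N_k\le2^{p+1}}\Big|\sum_{l\le k}\zeta_l\Big|\ge\epsilon2^p\Big)\le c\,\epsilon^{-4}4^{-p},$$
provided $N_k\to\infty$. By Borel–Cantelli, the centered statistic then tends to zero almost surely. This applies to $\hat\Gamma_j$ and $\hat M$ for every schedule, and to $\hat G_j$ when $H_\infty=\infty$.

The deterministic arguments in A.1.2 and A.1.3 bound the errors of the regression, direct and pilot estimators by $c$ times the relevant centered statistics, plus $cn/k$, once these are small. The constants and thresholds there do not depend on $k$, although $V$, $\mu$ and $\phi$ do. The claims follow. ∎

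#### A.1.7 Lemmas

**LEMMA A.1 (STABILITY).** *Let $\Theta,\bar\Theta\in\mathcal P$.*

*(i) $\|\Sigma^{-1/2}A\Sigma^{1/2}\|\le\gamma$, and $\|A^j\|\le\kappa\gamma^j$ for $j\ge0$.*

*(ii) The covariance of any finite segment of $(z_t)$ lies between $I/c$ and $cI$.*

*(iii) For $j\in\mathbb Z$, $\|\mathbb E_\Theta z_jx_0'-\mathbb E_{\bar\Theta}z_jx_0'\|_F\le c(1+|j|)\gamma^{|j|}\|\Theta-\bar\Theta\|_F$.*

*Proof.* (i) We have $A\Sigma A'=\Sigma-Q\preceq\gamma^2\Sigma$, and $\Sigma^{1/2}$ has condition number at most $\kappa$.

(ii) The spectral density $(I-Ae^{i\omega})^{-1}Q(I-A'e^{-i\omega})^{-1}$ of $x$ has eigenvalues between
$$\frac{\lambda_{\min}(Q)}{(1+\|A\|)^2}\qquad\text{and}\qquad\frac{\kappa^3}{(1-\gamma)^2}. \tag{17}$$
By Parseval's identity, so does the covariance of any segment of $x$. The noise $v$ is independent of $x$. The map $(x_t,v_t)\mapsto z_t$ and its inverse have norm at most $1+\kappa$.

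(iii) Telescoping gives $\|A^j-\bar A^j\|_F\le\kappa^2j\gamma^{j-1}\|A-\bar A\|_F$. Hence $\Sigma=\sum_{j\ge0}A^jQ(A^j)'$ is $c$-Lipschitz in Frobenius norm. Now use $\mathbb Ex_jx_0'=A^j\Sigma$ for $j\ge0$, its transpose at lag $-j$, and $\mathbb Ey_jx_0'=C\,\mathbb Ex_jx_0'$. ∎

The next argument is standard for Gaussian time series; see [2].

**LEMMA A.2 (CONCENTRATION).** *Let $\Theta\in\mathcal P$, let $W$ be a finite deterministic matrix, and put $E=\sum_{s,t}W_{st}(z_sz_t'-\mathbb Ez_sz_t')$. Each entry of $E$ has fourth moment at most $c\|W\|_F^4$. For $u\ge1$ and $q=m+n+u$, with probability at least $1-e^{-u}$,*
$$\|E\|\le c(\|W\|_F\sqrt q+\|W\|q).$$
*For the block involving only $x$, one may replace $q$ by $n+u$.*

*Proof.* Let $\mathbf Z$ be the covariance of the relevant segment of $z$. For unit vectors $a,b$, the variable $a'Eb$ is a centered quadratic form in a standard Gaussian vector, with matrix $\mathbf Z^{1/2}(W\otimes ab')\mathbf Z^{1/2}$. By Lemma A.1(ii), each norm of this matrix is at most $c$ times the same norm of $W$.

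Integrating (F1), and using $\|W\|\le\|W\|_F$, gives the moment bound. The unit sphere has a $1/4$-net of size at most $9^{m+n}$, and $\|E\|$ is at most twice the maximum of $|a'Eb|$ over pairs from that net. A union bound gives the norm bound. For the $x$ block, use a net of size at most $9^n$. ∎

**LEMMA A.3 (UNIFORM INVERSION).** *Let $\Theta\in\mathcal P$. The maps $M\mapsto\mu(M)$ and $M\mapsto\mu(M)^{-1}$ are regular near $B$. The map $\Psi$ is well defined and regular near $(B,V)$, and $\Psi(B,V)=(A,Q)$. The constants and the radii of the neighborhoods do not depend on the schedule.*

*Proof.* Put $\gamma_1=(1+\gamma)/2$ and $M_*=\Sigma^{1/2}M\Sigma^{-1/2}$. By Lemma A.1(i), $\|B_*\|\le\gamma$. For $M$ near $B$ we therefore have $\|M_*\|\le\gamma_1$ and $\|M^j\|\le\kappa\gamma_1^j$. All coefficients of $\mu$ and $\phi$ lie in $[0,1]$. Telescoping powers as in Lemma A.1 shows that $\mu(M)$ and $\phi(M)$ are regular.

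The weights $\pi_i=1/(HL_i)$ sum to one, and
$$(I-M_*)\mu(M_*)=I-\sum_i\pi_iM_*^{L_i}.$$
The last sum has norm at most $\gamma_1$. Thus $\|\mu(M_*)^{-1}\|\le2/(1-\gamma_1)$, and $\mu(M)^{-1}$ is regular.

Next put $\Phi=\phi(M_*)$. Consider the auxiliary autoregression with transition matrix $M_*$ and noise covariance $I-M_*M_*'$. Its stationary covariance is $I$. By the third identity in (7), the average covariance of its normalized reports is $\Phi+\Phi'$. The lower bound in (17) holds for every stable autoregression, so
$$\Phi+\Phi'\succeq\frac{1-\gamma_1^2}{(1+\gamma_1)^2}I=:2\alpha I.$$
Hence $\|e^{-s\Phi}\|\le e^{-\alpha s}$ for $s\ge0$.

Substitute $X=\Sigma^{1/2}X_1\Sigma^{1/2}$ and $Y=\Sigma^{1/2}Y_1\Sigma^{1/2}$ in the equation $X\phi(M)+\phi(M)'X=Y$. It becomes $X_1\Phi+\Phi'X_1=Y_1$, whose unique solution is
$$X_1=\int_0^\infty e^{-s\Phi'}Y_1e^{-s\Phi}\,ds.$$
So the solution operator is bounded by $c$ in both norms.

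If $\bar X$ is the solution for $(\bar M,\bar Y)$, then $X-\bar X$ solves the equation for $M$ with right side
$$Y-\bar Y-\bar X(\phi(M)-\phi(\bar M))-(\phi(M)-\phi(\bar M))'\bar X.$$
Thus $X$ is regular in $(M,Y)$. By (7), it equals $\Sigma\succeq I/\kappa$ at $(B,V)$. Therefore $X^{-1}$ and $\Psi$ are regular nearby, and $\Psi(B,V)=(A,Q)$. ∎

**LEMMA A.4 (CONDITIONAL REGRESSION).** *Let $k>n$. Given the state process $x$, the statistics $\hat C$, $\hat R$ and (if $T>k$) $\hat\Gamma_\perp$ are independent. Conditionally, $\hat C-C$ has the law of $R^{1/2}Z(k\hat V)^{-1/2}$, with $Z$ an $m\times n$ standard Gaussian matrix, and $(k-n)\hat R_{aa}/R_{aa}\sim\chi^2_{k-n}$.*

*Proof.* Let $\tilde S$ have rows $\tilde S_i'$. It has a density, so it has rank $n$ almost surely. Let $\Pi$ project onto its column space, and let $\mathbf v$ have rows $v_1',\dots,v_T'$. Then
$$(\hat C-C)'=\tilde S^\dagger J\mathbf v,\qquad (k-n)\hat R=\mathbf v'J'(I-\Pi)J\mathbf v.$$
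The statistic $\hat\Gamma_\perp$ is a function of $x$ and $(I-J'J)\mathbf v$.

Given $x$, the rows of $\mathbf v$ are independent $N(0,R)$. The projectors $J'\Pi J$, $J'(I-\Pi)J$ and $I-J'J$ are mutually orthogonal, so they produce independent projections of $\mathbf v$. The two laws follow from the displayed formulas and $\tilde S'\tilde S=k\hat V$. ∎

### A.2 Optimality Proofs

Define the long-run covariance of the state by
$$\Omega=\sum_{j\in\mathbb Z}\mathbb Ex_jx_0'=(I-A)^{-1}Q(I-A')^{-1}.$$
The harmonic sum enters through Lemma A.5. If two systems share $C$, $\Omega$ and the law of the proxy, then the covariance of a report with the daily process differs between them mainly near the two ends of its period. The report has variance of order $L_i$, so it contributes only order $1/L_i$ to the divergence. Lemma A.6 constructs such pairs of systems.

#### A.2.1 Proof of the Lower Bound in Theorem 3.4

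We perturb a base system $\Theta_0$.

- If $m\ge n$, let $A_0=I/2$ and $C_0=[I_n\ \ 0]'$.
- If $m<n$, let $C_0=[I_m\ \ 0]$. Let $A_0$ have entries $1/2$ at the positions $(a,a+m)$ for $1\le a\le n-m$, and zeros elsewhere.

In both cases put $Q_0=I-A_0A_0'$ and $R_0=I$. Then $\Sigma_0=I$, and $Q_0$ is diagonal with entries in $[3/4,1]$.

When $m<n$, row $a$ of $C_0A_0^j$ is $2^{-j}e_{a+jm}'$ if $a+jm\le n$, and zero otherwise. Since $n\le\nu m$, we have $\sigma_n(O)\ge2^{1-\nu}$. This bound also holds when $m\ge n$. As $\kappa\ge2^\nu$, the base system satisfies the inequalities defining $\mathcal P^\circ$ with slack at least $1/c$.

We use three families $\Theta_\Xi$, each indexed by the matrices $\Xi$ with a prescribed support and $\|\Xi\|\le\eta$. Each family passes through $\Theta_0$ and has $R=I$. Its transition matrices are similar to strict contractions, and its parameters and stationary covariance are regular in $\Xi$. So each family lies in $\mathcal P^\circ$ for a small $\eta$. We apply Lemma A.7 to each, writing $\Delta=\Xi-\bar\Xi$.

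*The term $mn/T$.* Let $\Xi$ be any $m\times n$ matrix, put $C=C_0+\Xi$, and keep the other parameters fixed. Even if the states are revealed, the divergence is only $\frac12(T+\nu)\|\Delta\|_F^2$. Since $T\ge(m+n)/2$, Lemma A.7 gives risk at least $mn/(cT)$.

*The term $n^2/k$.* Put $r=\min(m,n)\ge n/\nu$. Let $\Xi$ be $n\times n$, supported on the positions $(a,b)$ with $a\le r$ and $b\ge a$. There are at least $rn/2$ of these. Define
$$U=Q_0^{1/2}e^{\Xi-\Xi'}Q_0^{-1/2}(I+\operatorname{diag}\Xi),\qquad \Theta_\Xi=\big(U^{-1}A_0U,\;C_0U,\;U^{-1}Q_0(U^{-1})',\;I\big).$$
This is a change of state basis, so the law of the proxy does not change. By Lemma A.5, the divergence is at most $ck\|\Delta\|_F^2$. Since $e^{\Xi-\Xi'}$ is orthogonal, the new process covariance is the diagonal matrix $Q_0(I+\operatorname{diag}\Xi)^{-2}$.

Expanding the exponential gives
$$U=I+Q_0^{1/2}(\Xi-\Xi')Q_0^{-1/2}+\operatorname{diag}\Xi+\text{remainder},$$
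where the remainder is $c\eta$-Lipschitz in Frobenius norm. At each supported position, the linear term equals $\Xi_{ab}$ times a factor of at least $\sqrt{3/4}$. The matrix $C_0U$ contains the first $r$ rows of $U$. For small $\eta$ it follows that $\|\Theta_\Xi-\Theta_{\bar\Xi}\|_F\ge\|\Delta\|_F/2$. Since $k\ge n$, Lemma A.7 gives risk at least $n^2/(ck)$.

Both families so far have diagonal $Q$, which proves the additional claim for $m\ge n$.

*The term $n(n-m)/H$.* Let $d=n-m>0$, and now put $r=\min(m,d)$. Let $F$ be the upper right $m\times d$ block of $A_0$. Its nonzero entries are $F_{aa}=1/2$ for $a\le r$. Let $\Xi$ be $m\times d$, supported on the positions $(a,b)$ with $b\le r$ and $a\ge b$. Their number is at least $rm/2\ge nd/(2\nu^2)$.

Obtain $A_\Xi$ from $A_0$ by replacing $F$ with $F+\Xi$. The system
$$\tilde\Theta_\Xi=(A_\Xi,\;C_0,\;I-A_\Xi A_\Xi',\;I)$$
has $\Sigma=I$ and lies in $\mathcal P$ for small $\eta$. Since $A_\Xi C_0'=0$, its proxy is white noise with covariance $2I$, whatever $\Xi$ is.

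Let $\Theta_\Xi=\tilde\Theta_\Xi^\sharp$ be the system supplied by Lemma A.6. These systems share $C_0$, $R_0$, $\Omega_0$ and the law of the proxy. By Lemma A.5, the divergence is at most $cH\|\Delta\|_F^2$.

It remains to show that they are separated. The operation $\sharp$ preserves $CQC'$, which here equals $I-(F+\Xi)(F+\Xi)'$. The matrix $\Delta F'$ is lower triangular with Frobenius norm $\|\Delta\|_F/2$. Hence $\|\Delta F'+F\Delta'\|_F\ge\|\Delta\|_F/\sqrt2$. Also $\|\Xi\Xi'-\bar\Xi\bar\Xi'\|_F\le2\eta\|\Delta\|_F$. The process covariances of $\Theta_\Xi$ and $\Theta_{\bar\Xi}$ thus differ in Frobenius norm by at least $(2^{-1/2}-2\eta)\|\Delta\|_F$.

Along this family $Q=(I-A)\Omega_0(I-A)'$, which is regular in $A$. So the transition matrices differ by at least $\|\Delta\|_F/c$. Since $H\ge n$, Lemma A.7 gives risk at least $nd/(cH)$ for estimating $A$ alone.

The largest of the three lower bounds is at least $\mathcal R/c$. ∎

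#### A.2.2 Proof of Theorem 3.5(c)

Choose $\kappa$ so large that $\Theta$ satisfies (3) strictly. After a fixed orthogonal change of state coordinates, $C=[C_1\ \ 0]$, where $C_1$ has full column rank $r<n$. Let $e$ be the last coordinate vector, so that $Ce=0$. Put
$$\tilde\Theta_\xi=\big(A,\;C,\;Q+\xi(ee'-Aee'A'),\;R\big).$$
Its stationary covariance is $\Sigma+\xi ee'$. Because $e'C'=0$, all autocovariances of the proxy are unchanged.

Let $\Theta_\xi=\tilde\Theta_\xi^\sharp$, using Lemma A.6 with base system $\Theta$. There is $\eta>0$, depending on $\Theta$, such that both curves lie in $\mathcal P$ for $|\xi|\le\eta$. By Lemma A.5, the divergence between $\Theta_\xi$ and $\Theta_{\bar\xi}$ is at most $cH(\xi-\bar\xi)^2$.

The matrix $OQO'$ is a regular function of the parameters and is preserved by $\sharp$. Along the curve it is affine in $\xi$, with slope $O(ee'-Aee'A')O'$. This slope is nonzero, because $O$ is injective and stability excludes $Ae=\pm e$. Hence $\|\Theta_\xi-\Theta_{\bar\xi}\|_F\ge\beta|\xi-\bar\xi|$ for some $\beta>0$ depending only on $\Theta$. Lemma A.7, applied to $1\times1$ matrices, gives the risk bound.

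Now suppose $H_\infty<\infty$. The divergences in both directions are then bounded uniformly in $k$. The likelihood ratios form martingales in $k$ that are bounded in $L\log L$, and so are uniformly integrable. The laws of the entire record are therefore mutually absolutely continuous. Convergence in probability to $\Theta_\xi$ under one of these laws implies convergence to the same point under all the others. This excludes consistency at two points. ∎

#### A.2.3 Lemmas

**LEMMA A.5 (INFORMATION IN THE REPORTS).** *Suppose $\Theta,\bar\Theta\in\mathcal P$ give the proxy process the same law. Then the Kullback–Leibler divergence between their laws for the data is at most $ck\|\Theta-\bar\Theta\|_F^2$. If also $C=\bar C$ and $\Omega=\bar\Omega$, it is at most $cH\|\Theta-\bar\Theta\|_F^2$.*

*Proof.* Let $\mathbf X$ and $\bar{\mathbf X}$ be the two covariances of $(y_1,\dots,y_{T+\nu},\tilde S_1,\dots,\tilde S_k)$. This vector is the image of a segment of $z$ under a matrix with orthonormal rows. By Lemma A.1(ii), both covariances are $\succeq I/c$. With $\Delta=\mathbf X-\bar{\mathbf X}$, the sum of the two directed Gaussian divergences is
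$$\tfrac12\operatorname{tr}(\mathbf X^{-1}\Delta\bar{\mathbf X}^{-1}\Delta)\le c\|\Delta\|_F^2.$$

Put $D_j=\mathbb E_\Theta z_jx_0'-\mathbb E_{\bar\Theta}z_jx_0'$. The difference between the two values of $\operatorname{Cov}(z_t,\tilde S_i)$ is $L_i^{-1/2}\sum_{s\in\mathcal I_i}D_{t-s}$. The proxy–proxy block of $\Delta$ vanishes. Using symmetry of $\Delta$ and the orthonormal rows once more,
$$\|\Delta\|_F^2\le2\sum_{i=1}^k\frac1{L_i}\sum_{t\in\mathbb Z}\Big\|\sum_{s\in\mathcal I_i}D_{t-s}\Big\|_F^2. \tag{18}$$
Lemma A.1(iii) gives
$$\sum_j(1+|j|)\|D_j\|_F\le c\|\Theta-\bar\Theta\|_F. \tag{19}$$
By Young's convolution inequality, the sum over $t$ in (18) is at most $L_i(\sum_j\|D_j\|_F)^2$. This proves the first bound.

Under the additional hypotheses, $\sum_jD_j=0$, because $\sum_j\mathbb Ez_jx_0'$ is the stack of $\Omega$ and $C\Omega$. Define
$$F_j=\sum_{l\le j}D_l=-\sum_{l>j}D_l.$$
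Using the first expression for $j<0$ and the second for $j\ge0$ gives $\sum_j\|F_j\|_F\le\sum_l|l|\,\|D_l\|_F$. The sum over a period telescopes:
$$\sum_{s\in\mathcal I_i}D_{t-s}=F_{t-t_{i-1}-1}-F_{t-t_i-1}.$$
So the sum over $t$ in (18) is at most $4\sum_j\|F_j\|_F^2$, whatever $L_i$ is. Now (18) and (19) give the second bound. ∎

**LEMMA A.6 (MATCHING LONG-RUN COVARIANCES).** *Let $\Theta_0\in\mathcal P$ have observation matrix $C=[C_1\ \ 0]$, where $C_1$ has full column rank $r<n$. Consider the systems $\Theta\in\mathcal P$ with the same $C$, the same $R$ and the same proxy law as $\Theta_0$. There is a matrix $U=U(\Theta)$, with $U$ and $U^{-1}$ regular and $U(\Theta_0)=I$, such that*
$$\Theta^\sharp=(UAU^{-1},\;C,\;UQU',\;R)$$
*has that proxy law and has long-run covariance $\Omega_0$. Its stationary covariance is $U\Sigma U'$. The matrices $OQO'$ and $CQC'$ are the same for $\Theta^\sharp$ as for $\Theta$.*

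*Proof.* The map $\Theta\mapsto\Omega$ is regular, and $I/c\preceq\Omega\preceq cI$ by (17). Partition $\Omega$ after its first $r$ coordinates. The long-run covariance of the proxy is $C_1\Omega_{11}C_1'+R$. Since $C_1$ is injective, all the systems under consideration share $\Omega_{11}$.

The block Cholesky factor
$$\mathcal L(\Omega)=\begin{pmatrix}\Omega_{11}^{1/2}&0\\ \Omega_{21}\Omega_{11}^{-1/2}&(\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12})^{1/2}\end{pmatrix}$$
satisfies $\mathcal L\mathcal L'=\Omega$. It and its inverse are regular.

Put $U=\mathcal L(\Omega_0)\mathcal L(\Omega)^{-1}$. Then $U\Omega U'=\Omega_0$. The first block row of $U$ is $[I\ \ 0]$, so $CU=CU^{-1}=C$. Thus $\Theta^\sharp$ describes the state $Ux_t$ with the same proxy $y_t$. Its observability matrix is $OU^{-1}$, and the remaining claims follow. ∎

The last lemma is Assouad's argument [14], adapted to an operator-norm constraint.

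**LEMMA A.7 (RISK FROM DIVERGENCE).** *Let $\mathcal B$ be the set of $a\times b$ matrices supported on $p\ge1$ given positions and having norm at most $\eta$. Suppose that laws $\mathbb P_\Xi$ and continuous parameters $\theta_\Xi$, indexed by $\mathcal B$, satisfy*
$$\mathrm{KL}(\mathbb P_\Xi,\mathbb P_{\bar\Xi})\le\tau\|\Xi-\bar\Xi\|_F^2,\qquad\|\theta_\Xi-\theta_{\bar\Xi}\|_F\ge\beta\|\Xi-\bar\Xi\|_F.$$
*Then*
$$\inf_{\hat\theta}\sup_{\Xi\in\mathcal B}\mathbb E_\Xi\|\hat\theta-\theta_\Xi\|_F^2\ge\frac{\beta^2p}{c_0}\min\Big(\frac1\tau,\frac{\eta^2}{a+b}\Big).$$

*Proof.* Given $\hat\theta$, choose $\hat\Xi\in\mathcal B$ with $\theta_{\hat\Xi}$ nearest to it. Then $\beta\|\hat\Xi-\Xi\|_F\le2\|\hat\theta-\theta_\Xi\|_F$. It therefore suffices to bound the risk of estimating $\Xi$.

Let $Z$ have independent uniform signs on the $p$ positions. Put
$$\epsilon^2=\min\Big(\frac1{8\tau},\frac{\eta^2}{c_0(a+b)}\Big).$$
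By (F2), $\mathbb P(\epsilon Z\notin\mathcal B)\le1/8$ when $c_0$ is large enough. Let $\Xi$ be the Frobenius projection of $\epsilon Z$ onto the convex set $\mathcal B$, and draw the data from $\mathbb P_\Xi$. Since $0\in\mathcal B$,
$$\mathbb E\|\Xi-\epsilon Z\|_F^2\le p\epsilon^2/8.$$

Projection is 1-Lipschitz, so flipping one sign moves $\Xi$ by at most $2\epsilon$. The two resulting laws have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For every real $h$ we have $(h-\epsilon)^2+(h+\epsilon)^2\ge2\epsilon^2$. Integrate this against the common part of the two laws and average over the other signs. Each position then has mean squared error at least $\epsilon^2/2$, so
$$\mathbb E\|\hat\Xi-\epsilon Z\|_F^2\ge p\epsilon^2/2.$$
Minkowski's inequality now gives $\mathbb E\|\hat\Xi-\Xi\|_F^2\ge p\epsilon^2/8$. The supremum over $\mathcal B$ is at least this average. ∎
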